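# The Optimal Taylor Degree of Kernel Differential Equation Regression Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential equation assisted kernel regression fits a Taylor polynomial of degree $k$ with a single local parameter, so raising the degree appears to cost nothing when the equation is correct. We show that it does have a cost for every known equation $g'=F(g)$ with $F$ rational and not affine, and for sub-exponential growth on the log scale. We assume a Gaussian kernel, normal errors, a positive design density and a compact range of increasing solutions. Let $R_*$ be the smallest radius of convergence of these solutions at the evaluation point, and suppose that the design extends at least $\sqrt e\,R_*$ from that point. Among nonrandom degrees $k$ and bandwidths $h$ with $k+1/h\to\infty$, the optimal degree is asymptotic to $\frac12\log_2 n$, whatever the equation. The optimal worst-case mean squared error has order $\sqrt{\log n}/n$, and we find its exact constant. At the optimal bandwidth, multiplying the degree by any constant above two destroys uniform consistency. We also study increasing degree for a fixed sparse data set, where the estimator can discard the farthest observation entirely.

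## 1. Introduction

Local polynomial regression is tuned through a bandwidth and a degree [5]. Each additional degree brings another local parameter, and the resulting variance keeps the degree low in practice. When the regression function satisfies a first order differential equation, all of its derivatives are determined by its value, and this restraint disappears.

Ge and Braun [1] built their DE1-$k$ estimators on this observation. For exponential growth, they found that a higher degree lowers the asymptotic bias and leaves the asymptotic variance unchanged. They recommended a high degree when the equation is correct and computing cost is unimportant, and they went on to apply the method to a nonlinear equation. We ask what the best degree is when a nonlinear equation holds exactly.

### 1.1 The Model and the DE1-$k$ Estimator

Consider
$$y_i=g(x_i)+\varepsilon_i,\qquad g'=F(g),\qquad x_i\in[a,b],\quad i=1,\dots,n,$$
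with $F$ known. Fix an evaluation point $x_0\in[a,b]$, and put
$$u_i=x_i-x_0,\qquad U=[a-x_0,\,b-x_0],\qquad D=\max_{u\in U}|u|.$$

Let $\gamma$ be a real-analytic solution with $\gamma'>0$ on an open interval. The solutions in the same range are its translates, so $g(x)=\gamma(t+x-x_0)$ for some *phase* $t$. Estimating $g(x_0)=\gamma(t)$ is equivalent to estimating $t$. We search over a compact interval $\Theta$ such that $\Theta+U$ lies in the domain of $\gamma$. All intervals in this paper have positive length.

For $k\ge1$, let
$$T_k(t,u)=\sum_{j=0}^k c_j(t)u^j,\qquad c_j=\frac{\gamma^{(j)}}{j!},\qquad Q(t)=\sum_{i=1}^n w_i\{y_i-T_k(t,u_i)\}^2 .$$
The DE1-$k$ estimator is $\widehat g_k(x_0)=\gamma(\hat t)$, where $\hat t$ is any measurable minimizer of $Q$ over $\Theta$. Except in Section 5, the weights $w_i$ are proportional to $e^{-u_i^2/2h^2}$ and sum to one. This is the Gaussian kernel used for the data example in [1].

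### 1.2 The Optimal Degree

Let $R(t)$ be the radius of convergence of the Taylor series of $\gamma$ at $t$. Fix a compact interval $J$ in the interior of $\Theta$, and write
$$R_*=\min_{t\in J}R(t),\qquad \mathrm{MSE}_n(k,h)=\sup_{t\in J}\mathrm E_t\{\widehat g_k(x_0)-\gamma(t)\}^2 .$$
Expectations are conditional on the design.

Suppose that $F$ is rational and not affine, the errors are independent $N(0,\sigma^2)$, the design has a positive density $f$ in the sense of Section 3.1, $x_0$ is interior, and $D\ge\sqrt e\,R_*$. Theorem 2 shows that the smallest risk among nonrandom sequences with $k+1/h\to\infty$ is
$$\mathrm{MSE}_n\sim\frac{\sigma^2}{n f(x_0)R_*}\sqrt{\frac{\log_2 n}{2\pi e}},\tag{1}$$
and that every sequence attaining it satisfies
$$k\sim\tfrac12\log_2 n,\qquad kh^2\to \tfrac e4R_*^2 .\tag{2}$$
Theorem 1 shows that uniform consistency fails once the limit of $kh^2$ exceeds $\frac e2R_*^2$, exactly twice the optimal value.

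### 1.3 An Example of Logistic Growth

For $F(g)=\lambda g(1-g/g_\infty)$, we may take $\gamma(t)=g_\infty/(1+e^{-\lambda t})$. This curve is bounded on the real line, but it has poles at $\pm i\pi/\lambda$, so $R(t)^2=t^2+\pi^2/\lambda^2$. If $J$ contains the inflection point, then $R_*=\pi/\lambda$. Under the conditions above, the best limit of $k\lambda^2h^2$ is $e\pi^2/4\approx6.7$, and breakdown occurs beyond $e\pi^2/2\approx13.4$. The logistic model simulated in [2] meets the width condition at its inflection point, where $D\approx54$ and $\sqrt e\,R_*\approx52$.

Local polynomials constrained by a differential equation go back to Ding and Wu [4]. The closest work to ours is that of Ge and Braun [2], who treat nonlinear equations at a fixed degree. Their bias and variance formulas give a risk of order $n^{-(2k+2)/(2k+3)}$ for odd $k$. Their study of misspecification [3] also keeps the degree fixed. Zhu and Mirzaei [6] examine how rapidly growing derivatives affect covering numbers and global fits for classes of solutions. Logarithmic factors are also familiar from the estimation of analytic functions [7]. We know of no earlier analysis of DE1-$k$ with growing degree.

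Several of our tools are classical. Taylor series solvers use the nearest complex singularities to limit their steps [8], and optimal truncation of divergent series is surveyed in [9]. Lemma 1 is a case of Painlevé's theorem on movable singularities [10], and the coefficient estimate behind Lemma 2 is the singularity analysis of Flajolet and Odlyzko [11]. The oscillation used in Section 5 is the one behind Pólya's theorem on zeros of successive derivatives [12].

Section 2 gives the tuning rule. Section 3 derives the bias and variance when the degree may grow, and Section 4 compares the possible degrees and bandwidths. Section 5 treats a fixed sparse design and the tumour data of [1]. Limitations are discussed in Section 6.

## 2. Proposed Degree and Bandwidth

For $0<\kappa<\infty$, define
$$\rho(\kappa)=\max_{0\le u\le D}ue^{-u^2/2\kappa}=\begin{cases}\sqrt{\kappa/e},&\kappa\le D^2,\\ De^{-D^2/2\kappa},&\kappa>D^2,\end{cases}$$
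and set $\rho(0)=0$ and $\rho(\infty)=D$. Put $\Psi(\kappa)=\kappa\log\{R_*/\rho(\kappa)\}$.

When $kh^2\to\kappa$, the bias will turn out to have two components. One is linear in the Taylor remainder and has exponent $-\Psi(\kappa)/h^2$. The other is quadratic in the remainder and has exponent $-\Psi(2\kappa)/h^2$. The second is negligible at a fixed degree.

Suppose that $D>R_*$. Since $\Psi'(\kappa)=\log\{R_*/\min(\sqrt\kappa,D)\}$, the function $\Psi$ increases strictly from zero on $(0,R_*^2]$ and decreases strictly afterwards. Hence $\min\{\Psi(\kappa),\Psi(2\kappa)\}$ has a unique maximizer $\kappa_*$, which lies in $(R_*^2/2,R_*^2)$ and is determined by
$$\Psi(\kappa_*)=\Psi(2\kappa_*)=:\Lambda>0 .$$
Direct substitution shows that
$$\kappa_*=\tfrac e4R_*^2,\qquad \Lambda=\kappa_*\log2,\qquad\text{if }D^2\ge \tfrac e2R_*^2.\tag{3}$$
Our rule, for a small $\delta>0$, is
$$k=\Big\lceil(1+\delta)\frac{\kappa_*\log n}{2\Lambda}\Big\rceil,\qquad h^2=\frac{\kappa_*}{k}.\tag{4}$$

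## 3. Theoretical Properties

### 3.1 Assumptions

We use the following conditions. The letters $c$ and $C$ denote positive constants that may change from line to line.

- **(A)** For each $t_0\in\Theta$, the radius $R(t_0)$ is finite. There are finitely many points $z_1,\dots,z_p$ on the circle $|s-t_0|=R(t_0)$ such that $\gamma$ continues analytically to a larger concentric disc, cut radially outwards from each $z_\ell$. In that region, $\gamma'(s)\sim C_\ell(z_\ell-s)^{-\beta_\ell}$ as $s\to z_\ell$, with $C_\ell\ne0$ and $\beta_\ell>0$.
- **(B)** The point $x_0$ lies in $(a,b)$. The empirical distribution function of the design is uniformly within $O(n^{-1/3})$ of a distribution function with continuous positive density $f$ on $[a,b]$.
- **(C)** The errors are independent $N(0,\sigma^2)$, with $\sigma>0$.

The design condition holds for equally spaced quantiles of $f$, and almost surely for a random sample from $f$.

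Under (A), $R(t)=\min_\ell|z_\ell-t|$ for real $t$ near $t_0$. Thus $R$ is continuous and takes each value only finitely often on $\Theta$. Call $t$ *simple* if its circle of convergence carries just one real singularity or just one conjugate pair. Two distinct nonconjugate points are equidistant from at most one real point, so all but finitely many $t\in\Theta$ are simple.

We now verify (A) for rational $F$ that is not affine. Call $g_0$ *exceptional* if it is a finite pole of $F$, or if $g_0=\infty$ and $F$ grows at least quadratically. At least one exceptional value exists.

Near such a value, $\tau(g)=\int_{g_0}^g dy/F(y)$ is holomorphic and equals $\xi(g)^\nu$ for some local coordinate $\xi$ and integer $\nu\ge1$. Here $\nu\ge2$ if $g_0$ is finite. If $\gamma(s_1)$ is close enough to $g_0$, then
$$\gamma(s)=\xi^{-1}\{(s-z')^{1/\nu}\},\qquad z'=s_1-\tau(\gamma(s_1)).$$
This formula continues $\gamma$, with branching at $z'$, over a disc about $z'$ whose radius does not depend on $s_1$. Its derivative has the form required in (A), with $\beta=1-1/\nu$ for finite $g_0$ and $\beta=1+1/\nu$ for $g_0=\infty$. A nonconstant entire function has dense range, so $\gamma$ cannot be entire.

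Let $z$ lie on the circle of convergence, and take a cluster value of $\gamma$ at $z$ in the Riemann sphere. If that value is not exceptional, Cauchy's existence theorem continues $\gamma$ across $z$. For a nonexceptional value at infinity, use the coordinate $1/g$, in which zero is an equilibrium and cannot be reached. If the value is exceptional, the displayed formula shows that $z$ is regular or equals $z'$. The singular points on the circle are therefore isolated and have the required form. This gives the following.

**Lemma 1.** *Condition (A) holds whenever $F$ is rational and not affine.*

The log-scale sub-exponential model is checked in Section 5.2.

### 3.2 The Taylor Remainder

Assume (A), and write $\Delta_k(t,u)=\gamma(t+u)-T_k(t,u)$. We need this remainder on both sides of the circle of convergence. Fix $t_0\in\Theta$, and for $t$ near $t_0$ put
$$A_{k\ell}(t)=\frac{C_\ell}{\Gamma(\beta_\ell)}k^{\beta_\ell-2}(z_\ell-t)^{1-k-\beta_\ell},\qquad S_k(t)=\sum_{\ell}|A_{k\ell}(t)|.$$
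Then $ck^{-2}\le S_k(t)R(t)^k\le Ck^C$. Uniformly near $t_0$,
$$c_k(t)=\sum_\ell A_{k\ell}(t)+o(S_k(t)).\tag{5}$$

To see this, note that $kc_k(t)$ is the coefficient of $(s-t)^{k-1}$ in $\gamma'(s)$. The corresponding coefficient of $C_\ell(z_\ell-s)^{-\beta_\ell}$ is $kA_{k\ell}(t)\{1+o(1)\}$. Subtracting these $p$ functions from $\gamma'$ leaves a function that is $o(|s-z_\ell|^{-\beta_\ell})$ at each $z_\ell$.

Apply Cauchy's formula to this function on a circle slightly larger than the circle of convergence at $t_0$, with a notch at each $z_\ell$. A notch consists of an arc of radius $1/k$ about $z_\ell$ and two segments at angle $\pi/4$ to the cut. On the segments, $|s-t|\ge|z_\ell-t|+|s-z_\ell|/2$ for $t$ near $t_0$. Each notch therefore contributes $o(k^{\beta_\ell-1}|z_\ell-t|^{-k})$. The outer arcs are exponentially smaller, which proves (5).

By (5) and compactness, for $j\le2$ the $i$th Taylor coefficient of $\gamma^{(j)}$ at $t\in\Theta$ is at most $C(i+1)^CR(t)^{-i}$ in modulus. The function $\partial_t^j\Delta_k$ is the Taylor remainder of $\gamma^{(j)}$. When $|u|/R(t)\le1-1/(2k)$, bound it by summing the tail of the series. Otherwise, sum the first $k+1$ terms and use the boundedness of $\gamma^{(j)}$ on $\Theta+U$. Both cases give (6) below.

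For a precise expansion, observe that $A_{k+j,\ell}/A_{k\ell}\to(z_\ell-t)^{-j}$ for each fixed integer $j$. This ratio is bounded in modulus by $(1+|j|)^C|z_\ell-t|^{-j}$ whenever $k+j\ge1$. Inside the circle, apply dominated convergence to $\Delta_k=\sum_{j\ge1}c_{k+j}u^{k+j}$. Outside it, do the same for $\Delta_k=O(1)-\sum_{0\le j<k}c_{k-j}u^{k-j}$. The two geometric series give the same expression, and we obtain the following.

**Lemma 2.** *Under (A), for $t\in\Theta$, $u\in U$ and $j=0,1,2$,*
$$|\partial_t^j\Delta_k(t,u)|\le Ck^C\{|u|/R(t)\}^{k+1}.\tag{6}$$
*Given $t_0\in\Theta$ and $\eta>0$, as $k\to\infty$,*
$$\Delta_k(t,u)=u^{k+1}\Big\{\sum_{\ell=1}^p\frac{A_{k\ell}(t)}{z_\ell-t-u}+o(S_k(t))\Big\}.\tag{7}$$
*This holds uniformly for $t$ near $t_0$, both for complex $|u|\le R(t_0)-\eta$ and for $u\in U$ with $|u|\ge R(t_0)+\eta$.*

### 3.3 The Kernel Weights

Assume (A) and (B). Write
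$$\langle\phi,\psi\rangle=\sum_iw_i\phi_i\psi_i,\qquad M_j=\sum_iw_i|u_i|^j,\qquad v=\sum_iw_i^2,$$
and let $\|\cdot\|$ be the associated norm. We regard $T_k(t)$ and $\Delta_k(t)$ as vectors indexed by the design points.

Put $Z(s)=n^{-1}\sum_ie^{-su_i^2}$ and $s=1/(2h^2)$. Then $v=Z(2s)/\{nZ(s)^2\}$, so convexity of $\log Z$ shows that $v$ is nonincreasing in $h$. The derivative of $M_j$ in $s$ is minus the weighted covariance of $|u|^j$ and $u^2$, so $M_j$ is nondecreasing in $h$.

Suppose that $h\to0$ and $n^{1/3}h\to\infty$. By (B) and integration by parts, the design average of $|u|^je^{-u^2/2h^2}$ differs from its integral against the design density by $O(n^{-1/3})$ times its maximum. If $jh^2\to0$, Stirling's formula shows that the integral has the order of $h$ times that maximum. Hence
$$v\sim\frac1{2\sqrt\pi\,nhf(x_0)},\qquad M_j\asymp(jh^2/e)^{j/2},\tag{8}$$
the second relation holding uniformly over $1\le j\le j_n$ whenever $j_nh^2\to0$.

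Now let $h$ be arbitrary. Every subinterval of $U$ eventually contains a fixed positive fraction of the design. Thus $c_\eta e^{-\eta^2/2h^2}\le Z(s)\le1$ for each $\eta>0$ and large $n$. In particular, the weights concentrate at zero whenever $h\to0$. If $k\to\infty$ and $kh^2\to\kappa\in(0,\infty]$, then $Z(s)^{1/k}\to1$, and it follows that
$$M_{k+1}^{1/k}\to\rho(\kappa),\qquad M_{2k+2}^{1/(2k)}\to\rho(2\kappa).\tag{9}$$
Monotonicity in $h$ extends (9) to $\kappa=0$.

Equations (6) and (9) bound $\|\Delta_k(t)\|^{1/k}$ above by $\rho(2\kappa)/R(t)+o(1)$. For a matching lower bound, take $\kappa>0$, $t_0\in\Theta$ and a small $\delta>0$. Choose $p$ disjoint closed subintervals of $U$, avoiding $\pm R(t_0)$, on which $|u|e^{-u^2/4\kappa}>\rho(2\kappa)-\delta$.

With one point $s_j$ taken from each interval, the Cauchy matrix $\{(z_\ell-t-s_j)^{-1}\}$ has a uniformly bounded inverse for $t$ near $t_0$. Consequently, for each $k$ and $t$, the sum in (7) has modulus at least $cS_k(t)$ throughout at least one of the intervals. Otherwise we could pick a violating point in each and contradict the bound on the inverse. The design points in that interval give
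$$\|\Delta_k(t)\|^{1/k}\ge\{\rho(2\kappa)-\delta\}/R(t)-o(1).$$
Compactness of $\Theta$ completes the proof of the following.

**Lemma 3.** *Under (A) and (B), if $k\to\infty$ and $kh^2\to\kappa\in[0,\infty]$, then $\|\Delta_k(t)\|^{1/k}\to\rho(2\kappa)/R(t)$ uniformly on $\Theta$.*

### 3.4 The Asymptotic Conditional Bias

Assume (A) and (B), and let $h\to0$ and $kh^2\to\kappa<\infty$. Section 3.5 will show that the bias term in the risk is $B(t)/\gamma'(t)$, where
$$B(t)=\langle\Delta_k(t),\partial_tT_k(t)\rangle=L(t)-\tfrac12\partial_t\|\Delta_k(t)\|^2,\qquad L(t)=\sum_iw_i\Delta_k(t,u_i)\gamma'(t+u_i).$$
By (6),
$$|L(t)|\le\frac{Ck^CM_{k+1}}{R(t)^{k+1}},\qquad\big|\partial_t\|\Delta_k(t)\|^2\big|\le\frac{Ck^CM_{2k+2}}{R(t)^{2k+2}}.\tag{10}$$
We must show that cancellation cannot improve on these rates throughout a compact interval $I\subset\Theta$. For these lower bounds, it suffices to find a suitable subsequence within every subsequence.

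**The case $\kappa>0$.** Put $\theta_1(t)=\rho(\kappa)/R(t)$ and $\theta_2(t)=\rho(2\kappa)^2/R(t)^2$. Take a simple interior point $t_0$ of $I$ with $\theta_1(t_0)\ne\theta_2(t_0)$. This excludes only finitely many points. We show that
$$\liminf\ \sup_I|B|^{1/k}\ge\max\{\theta_1(t_0),\theta_2(t_0)\}.\tag{11}$$

Suppose first that $\theta_2(t_0)>\theta_1(t_0)$. Choose a nearby $t_1$ with $\theta_2(t_1)\ne\theta_2(t_0)$. By Lemma 3, the $k$th root of $\big|\|\Delta_k(t_1)\|^2-\|\Delta_k(t_0)\|^2\big|$ has limit at least $\theta_2(t_0)$. The mean value theorem gives an intermediate point at which $|\partial_t\|\Delta_k\|^2|$ has at least this rate. By (9) and (10), $L$ is exponentially smaller there, and (11) follows.

Suppose next that $\theta_1(t_0)>\theta_2(t_0)$. Let $u_*=\min(\sqrt\kappa,D)$, the maximizer defining $\rho(\kappa)$. Since $\rho(2\kappa)^2\ge u_*\rho(\kappa)$, we have $u_*<R(t_0)$.

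Consider the signed measure with masses $w_iu_i^{k+1}/M_{k+1}$ at the points $u_i$. Its total variation is one, and is exponentially small in $k$ outside any neighbourhood of $\{-u_*,u_*\}$. Along a subsequence it converges to masses $\omega_\pm$ at $\pm u_*$, with $|\omega_+|+|\omega_-|=1$. Write
$$z=z_1,\qquad A_k=A_{k1},\qquad \chi(s)=\frac{\gamma'(s)}{z-s},$$
where $\chi$ is defined on the disc of convergence at $t_0$. If $p=2$, the two terms of (7) are conjugate for real $u$. Using (7) near $\pm u_*$ and (6) elsewhere gives
$$L(t)=pM_{k+1}\big[\operatorname{Re}\{A_k(t)H(t)\}+o(|A_k(t)|)\big],\qquad H(t)=\omega_+\chi(t+u_*)+\omega_-\chi(t-u_*).\tag{12}$$

The analytic function $H$ is not identically zero. This is immediate if one of $\omega_\pm$ vanishes, so suppose that neither does. If $z$ is not real, then away from zeros of $\gamma'$ the ratio $\chi(t+u_*)/\chi(t-u_*)$ is a nonzero real multiple of $(z-t+u_*)/(z-t-u_*)$, which is not real. If $z$ is real, say $z>t_0$, let $t\uparrow z-u_*$. The first term of $H$ is then unbounded and the second is bounded.

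Choose an interval, as close to $t_0$ as desired, on which $|H|\ge c$. For large $k$ it contains a point with
$$|\operatorname{Re}\{A_k(t)H(t)\}|=|A_k(t)H(t)|.\tag{13}$$
For real $z$, every point has this property. For nonreal $z$, the argument of $A_k$ changes by an amount of order $k$ across the interval, so some point has it. Equations (9), (10), (12) and (13) now give (11).

**The case $\kappa=0$.** Assume also that $n^{1/3}h\to\infty$. Put $m_j=\sum_iw_iu_i^j$ and $N=|m_{k+1}|+|m_{k+2}|$. One of $k+1$ and $k+2$ is even, so (8) gives, for large $n$,
$$N\ge M_{k+2},\qquad M_{k+3}=o(N),\qquad M_{2k+2}\le(C\sqrt k\,h)^kN.\tag{14}$$
Pass to a subsequence on which $(m_{k+1},m_{k+2})/N\to(\omega_0,\omega_1)\ne(0,0)$, and on which $k$ is constant or tends to infinity. We expand $\Delta_k(t,u)\gamma'(t+u)/u^{k+1}$ to first order in $u$.

If $k$ is constant, (10) and (14) yield
$$\frac BN\to\omega_0c_{k+1}\gamma'+\omega_1(c_{k+2}\gamma'+c_{k+1}\gamma'')=\frac{\omega_0P+\omega_1P'/(k+2)}{(\gamma')^{k+1}},\qquad P=c_{k+1}(\gamma')^{k+2}.$$
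If this limit vanished on $I$, then $P$ would be a constant multiple of an exponential function. But along the radius to a singularity, $\gamma'\to\infty$, so $c_{k+1}$ and $P$ are unbounded. Hence $\sup_I|B|\ge cN$.

If $k\to\infty$, work near a simple interior point $t_0$ of $I$. By (7) and Cauchy's estimates, the expansion has error $O(S_ku^2)$ for $|u|\le R(t_0)/4$. By (6), its error elsewhere is $O(k^CS_k)$. The total contribution of these errors to $L$ is $O\{S_k(M_{k+3}+C^kM_{2k+2})\}$. Thus (10) and (14) give
$$B(t)=pN\big[\operatorname{Re}\{A_k(t)H(t)\}+o(|A_k(t)|)\big],\qquad H=\omega_0\chi+\omega_1\chi' .$$
Again $H\not\equiv0$, since $\chi$ is unbounded near $z$ and cannot be a multiple of an exponential. The argument for (13) gives $\sup_I|B|\ge c^kN$.

In both subcases, $\sup_I|B|\ge c^k(kh^2)^{(k+2)/2}$. The logarithm of this bound is $o(h^{-2})$, because $kh^2\to0$. We have proved the following.

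**Lemma 4.** *Assume (A), (B), $h\to0$ and $kh^2\to\kappa<\infty$. Let $I\subset\Theta$ be a compact interval and $R_I=\min_IR$. If $\kappa>0$, then*
$$\sup_I|B|^{1/k}\to\max\{\rho(\kappa)/R_I,\ \rho(2\kappa)^2/R_I^2\}.$$
*If $\kappa=0$ and $n^{1/3}h\to\infty$, then $\sup_I|B|\ge\exp\{-o(h^{-2})\}$.*

### 3.5 The Asymptotic Conditional Variance

Assume (A)–(C), $h\to0$ and $kh^2\to\kappa<\infty$. The weights concentrate at zero. Together with (6), and with (9) when $k\to\infty$, this gives
$$\|\partial_t^jT_k(t)-\gamma^{(j)}(t)\|\to0,\qquad j=0,1,2,\tag{15}$$
uniformly on compact subsets of $\{R>\rho(2\kappa)\}$. Also, with $\eta=\frac12\min_\Theta R$, we have $|T_k(t,u)-\gamma(t)|\le C|u|$ for all $k$, all $t\in\Theta$ and $|u|\le\eta$.

Suppose that $v\to0$. Let $\Omega$ be the event that each of
$$\sum_iw_i\varepsilon_i,\qquad\sum_iw_i(\varepsilon_i^2-\sigma^2),\qquad\sum_{|u_i|>\eta}w_i(\varepsilon_i^2-\sigma^2)$$
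is at most $v^{1/4}$ in modulus. Their eighth moments are $O(v^4)$, so $\mathrm P(\Omega^c)=O(v^2)$.

Let $t_0$ be the true phase. Dropping the terms of $Q$ with $|u_i|>\eta$ shows that, uniformly on $\Omega$ and in $t,t_0\in\Theta$,
$$Q(t)\ge\sigma^2+\{\gamma(t)-\gamma(t_0)\}^2+o(1).\tag{16}$$
By (15), equality holds for $t$ in compact subsets of $\{R>\rho(2\kappa)\}$.

Now let $t_0$ range over a compact interval $I$ in the interior of $\Theta$ on which $R>\rho(2\kappa)$. Then $\hat t-t_0\to0$ uniformly on $\Omega$. Thus $\hat t$ is a zero of
$$W(t)=\langle y-T_k(t),\partial_tT_k(t)\rangle .$$
On $\Omega$, (15) gives $W'=-\gamma'(t_0)^2+o(1)$ between $t_0$ and $\hat t$. Therefore
$$\gamma(\hat t)-\gamma(t_0)=\{1+o(1)\}\,W(t_0)/\gamma'(t_0)\quad\text{uniformly on }\Omega .$$

The variable $W(t_0)$ is normal, with mean $B(t_0)$ and variance $\sigma^2\sum_iw_i^2\{\partial_tT_k(t_0,u_i)\}^2$. The numbers $w_i^2/v$ are the normalized Gaussian weights for bandwidth $h/\sqrt2$. Applying (15) at that bandwidth shows that the variance is asymptotic to $\sigma^2v\gamma'(t_0)^2$.

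By normality and the Cauchy–Schwarz inequality, $\Omega^c$ carries a vanishing fraction of $\mathrm E\,W(t_0)^2$. The estimation error is bounded, so $\Omega^c$ contributes $O(v^2)$ to the risk. We conclude as follows.

**Lemma 5.** *Assume (A)–(C), $h\to0$, $v\to0$ and $kh^2\to\kappa<\infty$. Uniformly on compact intervals in the interior of $\Theta$ on which $R>\rho(2\kappa)$,*
$$\mathrm E_t\{\widehat g_k(x_0)-\gamma(t)\}^2\sim\sigma^2v+B(t)^2/\gamma'(t)^2 .$$

## 4. Comparison of Degrees and Bandwidths

### 4.1 The Breakdown Threshold

Assume (A)–(C). Suppose that $k\to\infty$ and $kh^2\to\kappa\in(0,\infty]$, with $\rho(2\kappa)>R_*$. Take $t_0\in J$ with $R(t_0)=R_*$, and $t_1\in\Theta$ with $R(t_1)>R_*$. By Lemma 3, $\|\Delta_k(t)\|-\|\Delta_k(t_1)\|\to\infty$ uniformly in a neighbourhood of $t_0$. Moreover,
$$\sup_{t\in\Theta}\big|Q(t)^{1/2}-\|\Delta_k(t)\|\big|\le C+\|\varepsilon\|=O_p(1).$$
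So $\hat t$ avoids that neighbourhood with probability tending to one, even when $t_0$ is the true phase. Hence
$$\liminf\mathrm{MSE}_n>0.\tag{17}$$

The same estimates show that $Q\to\infty$ in probability, uniformly on compact subsets of $\{R<\rho(2\kappa)\}$. Where (16) applies, it bounds $Q$ below everywhere and gives its limit on $\{R>\rho(2\kappa)\}$. These facts locate the minimizer and prove part (b) below. Part (a) follows from (8) and Lemmas 4 and 5.

**Theorem 1.** *Assume (A)–(C), $h\to0$, $n^{1/3}h\to\infty$ and $kh^2\to\kappa\in(0,\infty)$.*

*(a) If $\rho(2\kappa)<R_*$, then with $b_n=\sup_J|B|/\gamma'$,*
$$\mathrm{MSE}_n\sim\frac{\sigma^2}{2\sqrt\pi\,nhf(x_0)}+b_n^2,\qquad b_n^{1/k}\to\max\Big\{\frac{\rho(\kappa)}{R_*},\frac{\rho(2\kappa)^2}{R_*^2}\Big\}.$$

*(b) If $\rho(2\kappa)>R_*$, then $\liminf\mathrm{MSE}_n>0$. Suppose further that $\mathcal A=\{t\in\Theta:R(t)\ge\rho(2\kappa)\}$ is nonempty and is the closure of $\{t\in\Theta:R(t)>\rho(2\kappa)\}$. Then, for each true phase, $\widehat g_k(x_0)$ converges in probability to the set of points of $\gamma(\mathcal A)$ nearest to $g(x_0)$.*

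Table 1 gives the explicit form of these conclusions for a wide design.

| $s=\lim kh^2/R_*^2$ | Limit of $b_n^{1/k}$ | Behaviour |
|---|---|---|
| $0<s<e/4$ | $\sqrt{s/e}$ | linear component dominates |
| $s=e/4$ | $1/2$ | components balance |
| $e/4<s<e/2$ | $2s/e$ | quadratic component dominates |
| $s>e/2$ | not applicable | not uniformly consistent |

*Table 1. The DE1-$k$ estimator under the conditions of Theorem 1, when $D\ge\sqrt e\,R_*$.*

For logistic growth with $e\pi^2/\lambda^2<2\kappa\le D^2$, part (b) identifies a band of values that the estimator avoids:
$$\Big|\log\frac{g}{g_\infty-g}\Big|<\sqrt{2\kappa\lambda^2/e-\pi^2}.$$
If the search range extends beyond this band on both sides, a true value inside it is estimated in the limit by a nearest edge of the band.

### 4.2 The Smallest Attainable Risk

Assume (A)–(C) and $D>R_*$, and put
$$r_n=\frac{\sigma^2}{nf(x_0)}\sqrt{\frac{\log n}{8\pi\Lambda}} .$$

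First consider the rule (4). Since $\Psi(2\kappa_*)>0$, we have $\rho(2\kappa_*)<R_*$. Theorem 1(a) gives $b_n^2=n^{-1-\delta+o(1)}$, and hence $\mathrm{MSE}_n\sim\sqrt{1+\delta}\,r_n$. Letting $\delta$ tend to zero sufficiently slowly gives $\mathrm{MSE}_n\sim r_n$.

Conversely, take any sequence with $k+1/h\to\infty$, and any subsequence on which $\mathrm{MSE}_n=O(r_n)$. Passing to a further subsequence, we may assume that $kh^2\to\kappa\in[0,\infty]$ and that $k$ is constant or tends to infinity. If $k$ is constant, then $h\to0$ and $\kappa=0$. If $k\to\infty$, then (17) forces $\rho(2\kappa)\le R_*<D$. In either case,
$$\kappa<\infty,\qquad h\to0,\qquad\rho(2\kappa)\le R_* .$$

Given $\delta>0$, choose a compact interval $I\subset J$ on which $R_*<R<R_*+\delta$. The estimator is consistent at each $t_0\in I$. By (15), the equation $W(\hat t)=0$ then implies that $\sum_iw_i\varepsilon_i\to0$ in probability. Thus $v\to0$, and Lemma 5 yields
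$$\mathrm{MSE}_n\ge\{1-o(1)\}\Big\{\sigma^2v+\sup_I(B/\gamma')^2\Big\}.\tag{18}$$

Since $v$ is nonincreasing in $h$, (8) and (18) give
$$h\ge c/\sqrt{\log n},\qquad\sup_I|B|\le n^{-1/2+o(1)} .$$
If $\kappa=0$, Lemma 4 would give $\sup_I|B|\ge n^{-o(1)}$, a contradiction. So $\kappa>0$. Applying Lemma 4 and then letting $\delta\downarrow0$, we find
$$\limsup\tfrac12h^2\log n\le\min\{\Psi(\kappa),\Psi(2\kappa)\}\le\Lambda .$$
The variance term in (18) now gives $\liminf\mathrm{MSE}_n/r_n\ge1$. Convergence of this ratio to one requires $h^2\log n\to2\Lambda$ and $\kappa=\kappa_*$. Since the subsequence was arbitrary, we have proved the main result.

**Theorem 2.** *Assume (A)–(C) and $D>R_*$. Every nonrandom sequence of degrees and bandwidths with $k+1/h\to\infty$ satisfies*
$$\liminf_{n\to\infty}\mathrm{MSE}_n(k,h)/r_n\ge1 .$$
*The rule (4), with $\delta\to0$ sufficiently slowly, has $\mathrm{MSE}_n\sim r_n$. Every sequence in this class with $\mathrm{MSE}_n\sim r_n$ satisfies*
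$$k\sim\frac{\kappa_*\log n}{2\Lambda},\qquad h^2\sim\frac{2\Lambda}{\log n}.$$
*When $D\ge\sqrt{e/2}\,R_*$, equation (3) reduces these formulas to (1) and (2).*

## 5. Sparse Design and Application

### 5.1 Increasing Degree for a Fixed Data Set

Assume only (A). Fix the data, with $n\ge3$, and any positive weights. Label the observations so that the distances $d_i=|u_i|$ are nonincreasing, and suppose that $d_1>d_2>d_3$. We let $k\to\infty$ and write $\hat t_k$ for the minimizer. Put
$$q_j(t)=\sum_{i\ge j}w_i\{y_i-\gamma(t+u_i)\}^2 .$$
Thus $q_1$ is the criterion for fitting the exact solution, and $q_2$ omits the farthest observation.

Suppose that a single conjugate pair $z,\bar z$ forms the nearest singularities throughout $\Theta$, as for logistic growth. Suppose also that $d_2<R(t)<d_1$ for some $t\in\Theta$. On $\{t\in\Theta:R(t)>d_2\}$, define
$$Q_\infty(t)=\begin{cases}q_1(t),&R(t)>d_1,\\ q_2(t),&d_2<R(t)\le d_1.\end{cases}$$

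If $R(t_0)>d_1$, then $Q(t_0)\to q_1(t_0)$. If $d_2<R(t_0)<d_1$, then (7) gives, for $t$ near $t_0$,
$$T_k(t,u_1)=-2u_1^{k+1}\Big[\operatorname{Re}\frac{A_{k1}(t)}{z-t-u_1}+o(|A_{k1}(t)|)\Big].$$
The amplitude tends to infinity, and the argument of $A_{k1}$ changes by an amount of order $k$ across any interval. By the intermediate value theorem, there are $t_k\to t_0$ with $T_k(t_k,u_1)=y_1$. All other design points lie inside the disc of convergence, so $Q(t_k)\to q_2(t_0)$.

Since $R^2$ is convex, every point with $R=d_1$ is a limit of points with $d_2<R<d_1$. Therefore
$$\limsup_{k\to\infty}\ \min_\Theta Q\le\inf Q_\infty .\tag{19}$$

Now let $\hat t_k\to t^*$ along a subsequence. If $R(t^*)<d_2$, apply (7) at $u_1$ and $u_2$. The resulting $2\times2$ Cauchy matrix has a bounded inverse near $t^*$, so
$$\max_{i=1,2}|\Delta_k(\hat t_k,u_i)|\ge c\,d_2^{k+1}S_k(\hat t_k)\to\infty .$$
This contradicts (19), so $R(t^*)\ge d_2$. Keeping only the terms with $d_i<R(t^*)$ shows that $\liminf Q(\hat t_k)$ is at least $Q_\infty(t^*)$ when $R(t^*)>d_2$, and at least $q_3(t^*)$ when $R(t^*)=d_2$.

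If the nearest singularity is instead a single real point, (7) has only one term. Then $Q$ diverges locally uniformly on $\{R<d_1\}$ and stays bounded at each point of $\{R>d_1\}$. We have proved the following.

**Theorem 3.** *Assume (A), with fixed data, positive weights and $d_1>d_2>d_3$. Let $t^*$ be a limit point of $\hat t_k$ as $k\to\infty$.*

*(a) Suppose that one conjugate pair forms the nearest singularities throughout $\Theta$, and that $d_2<R(t)<d_1$ for some $t\in\Theta$. Then either $R(t^*)>d_2$ and $t^*$ minimizes $Q_\infty$, or $R(t^*)=d_2$ and $q_3(t^*)\le\inf Q_\infty$.*

*(b) Suppose that one real point is the only nearest singularity throughout $\Theta$, and that $R(t)>d_1$ for some $t\in\Theta$. Then $R(t^*)\ge d_1$.*

In case (a), suppose that $y_2,\dots,y_n$ lie exactly on a solution whose phase $t_0\in\Theta$ satisfies $d_2<R(t_0)<d_1$. Then $\inf Q_\infty=0$, and strict monotonicity of $\gamma$ gives $\hat t_k\to t_0$. This holds whatever the value of $y_1$ and however large its weight. The divergent polynomial interpolates that observation with a vanishing change of phase.

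### 5.2 Application to Sparse Tumour Growth Data

Ge and Braun [1] model log tumour volume by $G'=\lambda e^{(\alpha-1)G}$, with $\lambda>0$ and $0<\alpha<1$. Here
$$\gamma(t)=\frac{\log\{(1-\alpha)\lambda t\}}{1-\alpha},\qquad\gamma'(t)=\frac1{(1-\alpha)t},\qquad t>0 .$$
Condition (A) holds with $p=1$, $z_1=0$ and $\beta_1=1$, so Theorems 1 and 2 cover this model. The radius $R(t)=t$ is the time since the fitted volume was zero.

Their sparse design consists of days 21, 25, 28, 42 and 45. At $x_0=21$ we have $d_1=24$. If $\Theta$ extends beyond 24, Theorem 3(b) shows that every limiting fit makes the tumour at least 24 days old on day 21, whatever the measured volumes.

The approximation used in [1] to estimate $\alpha$ and $\lambda$ places zero volume at day 0. Regressing log volume on log time for the five observations gives $1/(1-\alpha)\approx5.5$. Every limiting fitted volume at day 21 therefore exceeds that curve by a factor of at least $(24/21)^{1/(1-\alpha)}\approx2.1$. This concerns very high degrees only. With $h=3.5$, the last observation has relative weight about $e^{-23.5}$, so the effect does not arise at the degrees used in [1].

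## 6. Discussion

For the nonlinear equations studied here, confidence in the equation does not justify an arbitrarily high degree. The least-squares criterion is attracted to phases whose Taylor series converge farther out. This attraction is the term $-\frac12\partial_t\|\Delta_k\|^2$ in the bias. It is of higher order when $k$ is fixed, but it helps determine the optimal degree and it causes the breakdown.

The obstruction is absent when $D<\min_\Theta R$, and in particular for exponential growth, where $R=\infty$. The Taylor polynomials then converge uniformly, and large $k$ and $h$ recover the ordinary nonlinear least-squares criterion. Fitting the exact solution has the usual risk of order $1/n$ in our setting as well. Theorem 2 thus measures the price of Taylor truncation with a Gaussian kernel and is not a minimax bound over all estimators. A kernel supported strictly within distance $\min_\Theta R$ avoids the divergence, but it cannot reach data across a wider gap.

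Our results are asymptotic, and we have not assessed their accuracy in small samples. They concern a global minimizer over a compact range, a known autonomous equation and nonrandom tuning. Estimated global parameters, misspecified equations and data-driven choices of degree remain open.
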